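\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{stmaryrd}
\usepackage{hyperref}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\newcommand{\jump}[1]{\llbracket #1 \rrbracket}
\newcommand{\R}{\mathbb R}
\newcommand{\semi}[2]{| #1 |_{H^1(\Omega_{#2})}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp parameter-robust GDSW bounds for composite Discontinuous Galerkin discretizations of multicompartment reaction-diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This work analyzes generalized Dryja-Smith-Widlund (GDSW) preconditioners for composite Discontinuous Galerkin discretizations of multicompartment reaction-diffusion problems, such as the cardiac EMI model, in two and three dimensions. We assume matching quasi-uniform meshes, conductivities that are constant on each subdomain, and John subdomains with regular interfaces and, in the plane, no short edges. With a separate coarse function on each side of each face, we bound the condition number by
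$C(1+\min\{C_mH/(\tau\sigma_m),\,H/\delta+\log(H/h)\})$.
Here $\tau$ is the time step, $C_m$ the membrane capacitance, $\sigma_m$ the smallest conductivity and $\delta$ the overlap, and $C$ is independent of all of these, of the conductivity jumps and of the number of subdomains. If the two sides share one function, as proposed by Huynh, Pavarino and Scacchi, the bound $C(H/\delta+\log(H/h))$ holds for all sufficiently small time steps, and an additional term is needed for large ones. An energy-minimizing coarse space of bounded dimension per subdomain removes the logarithm. For Cartesian partitions with sufficiently many subdomains and constant coefficients, we prove matching lower bounds for all three coarse spaces.
\end{abstract}

\section{Introduction}
In this work we study two-level overlapping Schwarz preconditioners for diffusion problems posed on many compartments that interact through capacitive membranes. The main example is the EMI (Extracellular - Membrane - Intracellular) model of excitable tissue \cite{tveito}, in which each cell is a compartment and the potential jumps across each membrane. Every time step requires the solution of a linear system that combines bulk diffusion with an interface mass term. The balance between the two varies widely with the time step, the cell size and the conductivities.

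Several solvers have been analyzed for these systems. Polylogarithmic bounds for BDDC preconditioners were given in \cite{bddc2d} in two dimensions and in \cite{bddc3d} in three. For a mixed formulation, \cite{chu} proves the bound $C(1+\log(H/h))^2$ uniformly in the time step and in the conductivity jumps. Here $H$ and $h$ are the subdomain and element diameters. Two-level algebraic multigrid methods that are uniform in the coupling strength are studied in \cite{budisa}.

The closest work is that of Huynh, Pavarino and Scacchi \cite{hps}, who adapted the generalized Dryja-Smith-Widlund (GDSW) preconditioner to this setting. For two dimensions and minimal overlap, their Theorem 1 states that
\begin{equation}\label{eq:old}
\cond(P_{ad})\le C\,\sigma_M\Big(1+\frac Hh\Big)\Big(1+\frac1{\tau\sigma_m}\Big)\Big(1+\log\frac Hh\Big)^2,
\end{equation}
where $\tau$ is the time step and $\sigma_m,\sigma_M$ are the extreme conductivities. They suggest that the dependence on $\tau$ may not be sharp, and they leave three dimensions open.

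For conforming elements and overlap $\delta$, the GDSW bound in the plane is $C(1+H/\delta)(1+\log(H/h))^2$ \cite{dkw}. One logarithm is removed in \cite{dw12} with another coarse space, and high-order elements are treated in \cite{bevilacqua}. The additive average Schwarz method \cite{bdv} attains $CH/h$ without overlap.

In this paper we replace \eqref{eq:old} by estimates that hold in two and three dimensions and for general overlap, and we show that they are sharp. The meshes are matching and quasi-uniform, and the subdomains satisfy assumptions (A1)--(A4) below. Put $\Lambda=1+\log(H/h)$. If there are no short edges in the plane, Theorem \ref{thm:upper} gives the following.
\begin{itemize}
\item With one coarse function on each side of each face,
\[
\cond(P_{ad})\le C\Big(1+\min\Big\{\frac{C_mH}{\tau\sigma_m},\ \frac H\delta+\Lambda\Big\}\Big),
\]
where $C_m$ is the membrane capacitance. For minimal overlap this is $C\min\{H/h,\,1+C_mH/(\tau\sigma_m)\}$. The product in \eqref{eq:old} thus becomes a minimum, and $\sigma_M$ and the logarithms disappear.
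\item For the coarse space of \cite{hps}, in which the two sides of a face share one function, $\cond(P_{ad})\le C(H/\delta+\Lambda+\gamma\Lambda)$. The parameter $\gamma$, defined in \eqref{eq:param}, is proportional to $\tau$, so there is no deterioration as $\tau\to0$.
\item With an energy-minimizing coarse space of bounded dimension per subdomain, the term $\Lambda$ can be dropped from the first bound.
\end{itemize}
For generous overlap, the first and third methods have bounds $C\Lambda$ and $C$, against $C\Lambda^2$ for the BDDC methods above, although their local problems are larger. Theorem \ref{thm:lower} gives matching lower bounds on Cartesian partitions with enough subdomains and constant coefficients. It also shows that the term $\gamma\Lambda$ is needed, so that \eqref{eq:old} cannot hold uniformly in $H$ for shared edge functions.

Two observations drive the upper bounds. First, averaging over interface classes commutes with taking jumps, so the membrane term is stable whatever its weight. This is in the spirit of the kernel decomposition condition used in \cite{budisa}. Second, the logarithm affects the energy of the coarse interpolant but not its error near the interface, and only the latter is multiplied by $H/\delta$. We also use the boundary strip argument of \cite{dw94}, a non-overlapping splitting like those used for interior penalty methods \cite{fk}, and the constrained energy minimization of \cite{svz}. Lower bounds for small overlap in the conforming case go back to \cite{brenner}.

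Section \ref{sec:model} introduces the problem. Section \ref{sec:prec} defines the preconditioners and collects the auxiliary estimates, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:emi} contains the lower bounds and the consequences for the EMI model. Section \ref{sec:concl} lists what remains open.

\section{The multicompartment problem and its discretization}\label{sec:model}
{\bf Continuous problem.} Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope, partitioned into subdomains $\Omega_0,\dots,\Omega_N$, $N\ge1$, with constant conductivities $\sigma_i>0$. Write $\jump u_{ij}=u_i-u_j$. Starting from given initial data, the potentials $u=\{u_i\}$ satisfy
\begin{equation}\label{eq:pde}
\begin{cases}
-\dive(\sigma_i\nabla u_i)=0&\text{in }\Omega_i,\\
-\sigma_i\nabla u_i\cdot n_i=C_m\,\partial_t\jump u_{ij}+I_{\rm ion}(\jump u_{ij})&\text{on }\partial\Omega_i\cap\partial\Omega_j,\\
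\sigma_i\nabla u_i\cdot n_i=0&\text{on }\partial\Omega_i\cap\partial\Omega.
\end{cases}
\end{equation}

{\bf Discretization in space.} We use a conforming, shape-regular, quasi-uniform mesh of simplices or parallelotopes that resolves the subdomains. The largest element and subdomain diameters are $h$ and $H$. Let $V_i$ be the space of continuous $P_1$ or $Q_1$ functions on $\overline\Omega_i$.

The mesh facets that separate different subdomains are grouped into closed \emph{faces}; in the plane these are the subdomain edges. Each face $F$ lies between two subdomains $\Omega_i$ and $\Omega_j$, and we then write $F=F_{ij}$ and $\jump u=u_i-u_j$ on $F$. We put $H_F=\max\{h,\diam F\}$ and $H_{\min}=\min_FH_F$.

{\bf Discretization in time.} As in \cite{hps}, the reaction is treated explicitly and the other terms implicitly. A step of size $\tau$ then leads to a linear problem with the form
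\begin{equation}\label{eq:b}
b(u,v)=\sum_{i=0}^N\rho_i\int_{\Omega_i}\nabla u_i\cdot\nabla v_i\,dx+\sum_F\kappa_F\int_F\jump u\,\jump v\,ds,
\end{equation}
where $\rho_i=\tau\sigma_i$ and $\kappa_F=C_m$. We write $b(u)=b(u,u)$.

The analysis allows arbitrary $\rho_i>0$ and $\kappa_F\in(0,\infty]$. The value $\kappa_F=\infty$ marks an artificial interface inside a compartment. Such a face is omitted from \eqref{eq:b}, and continuity is imposed on it. The discrete space is therefore
\[
V=\{u\in V_0\times\dots\times V_N:\ \jump u=0\text{ on }F\text{ whenever }\kappa_F=\infty\}.
\]
The kernel of $b$ consists of the constants, and all projections and spectra are taken on $V/\R$.

The coefficients enter our bounds only through the dimensionless numbers
\begin{equation}\label{eq:param}
\beta=\max_{F=F_{ij}}\frac{\kappa_FH}{\max\{\rho_i,\rho_j\}},\quad
\beta'=\max_{F=F_{ij}}\frac{\kappa_FH}{\min\{\rho_i,\rho_j\}},\quad
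\gamma=\max_{F=F_{ij}}\frac{\min\{\rho_i,\rho_j\}}{\kappa_FH_F}.
\end{equation}
For problem \eqref{eq:pde}, $\beta\le\beta'\le C_mH/(\tau\sigma_m)$ and $\gamma\le\tau\sigma_M/(C_mH_{\min})$.

\section{The GDSW preconditioners}\label{sec:prec}

\subsection{Coarse spaces}
An \emph{interface node} is a node that lies in two or more closed subdomains. We denote by $\Gamma_i$ the set of interface nodes in $\overline\Omega_i$. The \emph{wire basket} $W$ is a set of interface nodes such that every other interface node lies on exactly one face and in exactly two closed subdomains. We put $W_i=W\cap\overline\Omega_i$.

The interface nodes are partitioned into \emph{classes}. The nodes of a face $F$ that are not in $W$ form a set $F^\circ$, which is a class if it is nonempty. The set $W$ is split into classes in any way such that the nodes of a class lie on the same faces and in the same closed subdomains. The usual choice consists of the vertices and, if $d=3$, the edges. A class that meets a face is always contained in that face.

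We call $v\in V$ \emph{class-wise constant} if each $v_i$ is constant on each class contained in $\overline\Omega_i$. We call it \emph{discrete harmonic} if each $v_i$ minimizes $\semi{\cdot}{i}$ among the functions of $V_i$ with the same values on $\Gamma_i$. The two GDSW spaces are
\begin{align*}
V^C&=\{v\in V:\ v\text{ is class-wise constant and discrete harmonic}\},\\
V^S&=\{v\in V^C:\ \jump v=0\text{ on }F^\circ\text{ for every face }F\}.
\end{align*}
For $d=2$, $V^S$ is the coarse space of \cite[Section 3.1]{hps}: it has one function per vertex and adjacent subdomain, and one shared function per edge. The space $V^C$ has one more function for each membrane face.

\subsection{Local spaces}
Call two nodes adjacent if they belong to a common element, and let $g_k(x)$ be the graph distance from the node $x$ to the nodes of $\overline\Omega_k$. Fix an integer $n\ge1$ with $\delta:=nh\le H$. Let $\Omega_k'$ be the union of the closed elements that have a node with $g_k<n$, and set
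\[
V_k'=\{v\in V:\ \text{all components of $v$ vanish at all nodes with }g_k\ge n\}.
\]
The case $n=1$ is the minimal overlap of \cite{hps}. Let $P_k$ and $P_X$ be the $b$-orthogonal projections onto $V_k'$ and onto a coarse space $X$. The preconditioned operator is
\[
P_{ad}(X)=P_X+\sum_{k=0}^NP_k .
\]

At the nodes, define $\tilde\chi_k=(1-g_k/n)_+$ and $\chi_k=\tilde\chi_k/\sum_j\tilde\chi_j$. We define linear maps $M_k:V\to V_k'$ with $\sum_kM_k=I$ as follows.
\begin{itemize}
\item If $\beta>H/\delta$, then $(M_kw)_i(x)=\chi_k(x)w_i(x)$ at each node $x$ of $\overline\Omega_i$. Since the same factor is used on both sides of a face, $M_kw\in V$.
\item If $\beta\le H/\delta$, all $\kappa_F$ are finite. Then $M_kw$ has $k$-th component $w_k$, and its other components are zero.
\end{itemize}
In both cases $M_kw$ depends only on the $w_i$ with $i\in I_k:=\{i:\overline\Omega_i\cap\Omega_k'\ne\emptyset\}$. We denote by $b_k$ the part of \eqref{eq:b} that involves only these subdomains and the faces between them.

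\subsection{An energy-minimizing coarse space}
The third coarse space adapts the construction of \cite{svz}. Let $V(I_k)$ consist of the restrictions of functions in $V$ to the subdomains with indices in $I_k$. Let $Z_k\subset V(I_k)$ consist of the functions with zero mean on each of these subdomains. The form $b_k$ is definite on $Z_k$, so
\[
V(I_k)=Z_k\oplus\Psi_k,\qquad \Psi_k=\{\psi\in V(I_k):\ b_k(\psi,z)=0\ \ \forall z\in Z_k\},
\]
and $\dim\Psi_k\le\#I_k$. The elements of $\Psi_k$ minimize $b_k$ for prescribed subdomain means, so no eigenvalue problem has to be solved. We set
\[
V^E=\sum_{k=0}^NM_k\Psi_k .
\]

\subsection{Technical assumptions and auxiliary results}
Let $\dist_i$ denote the length of the shortest path in $\overline\Omega_i$. We assume that the following conditions hold for some $A\ge1$.
\begin{itemize}
\item[(A1)] Each $\Omega_i$ has at most $A$ faces and is a John domain with constant $A$. That is, every $x\in\Omega_i$ is joined to a fixed center by a curve $\xi$, parametrized by arc length from $x$, with $\dist(\xi(s),\partial\Omega_i)\ge s/A$.
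\item[(A2)] For $h\le t\le r$, the points of $\Gamma_i$ in any ball of radius $r$ can be covered by $A(r/t)^{d-1}$ balls of radius $t$, and those of $W_i$ by $A(r/t)^{d-2}$ such balls.
\item[(A3)] If $F$ is a face of $\Omega_i$ and $F^\circ\ne\emptyset$, then $\#F^\circ\ge A^{-1}(H_F/h)^{d-1}$, and
\[
\dist_i(x,F)\ge A^{-1}\min\{\dist(x,W_i),H_F\}\qquad\forall x\in\Gamma_i\setminus F .
\]
\item[(A4)] Each $\Omega_k'$ meets at most $A$ of the sets $\Omega_j'$.
\end{itemize}

\begin{remark}
These conditions cover the standard setting of \cite[Chapter 4]{tw}, with subdomains of comparable size made of boundedly many shape-regular coarse elements. They also allow irregular subdomains.

In the plane, (A3) follows from (A1) if the $\Omega_i$ are Jordan domains, the faces are arcs and $W$ is the set of their endpoints. The node count is then clear. A crosscut of length $r$ from $x$ to $F$ cuts off a piece not containing the center. John curves from this piece must meet the cut, so the piece has diameter at most $Cr$, and its boundary contains an endpoint of $F$.

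Condition (A2) excludes fractal interfaces. A covering of this kind also underlies \cite[Lemma 3.10]{tw}, which is used in \cite{hps}.
\end{remark}

From now on, $C$, $c$ and the constants hidden in $\lesssim$ and $\simeq$ depend only on $A$ and on the shape regularity and quasi-uniformity of the mesh. For finite element functions, an element $T$ and a face $F$, we use the standard equivalences
\begin{equation}\label{eq:equiv}
|v|_{H^1(T)}^2\simeq h^{d-2}(\osc_Tv)^2,\qquad \|v\|_{L^2(F)}^2\simeq h^{d-1}\sum_{x\in F}v(x)^2,
\end{equation}
where sums over points always run over nodes.

For $h\le t\le H$, let $S_i^t$ be the set of nodes of $\overline\Omega_i$ within distance $t$ of $\Gamma_i$. Every ball $B_r$ of radius $r\ge h$ satisfies
\begin{equation}\label{eq:count}
\#(S_i^t\cap B_r)\lesssim (t/h)(r/h)^{d-1}.
\end{equation}
For $r\le t$ this follows from quasi-uniformity. For $r>t$, (A2) covers the set by $C(r/t)^{d-1}$ balls of radius $2t$, each of which contains at most $C(t/h)^d$ nodes. In particular, $|F|\lesssim H_F^{d-1}$ for every face.

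For $0\le r\le H$, let
\[
G(r)=\log\frac{4H}{h+r}\quad(d=2),\qquad G(r)=\frac1{h+r}\quad(d=3).
\]
The first lemma collects discrete trace and Sobolev inequalities that are classical for polyhedra \cite{tw}. We prove them under the present assumptions.

\begin{lemma}\label{lem:pot}
Let $v\in V_i$ have mean $\bar v$ over $\Omega_i$, let $h\le t\le H$, and let $F$ be a face of $\Omega_i$ with $F^\circ\ne\emptyset$. Then
\begin{align}
h^d\sum_{x\in S_i^t}|v(x)-\bar v|^2&\lesssim tH\,\semi vi^2,\label{eq:strip}\\
h^{d-2}\sum_{x\in W_i}|v(x)-\bar v|^2&\lesssim\Lambda\,\semi vi^2,\label{eq:wire}\\
\frac1{\#F^\circ}\sum_{x\in F^\circ}|v(x)-\bar v|^2&\lesssim G(H_F)\,\semi vi^2.\label{eq:face}
\end{align}
\end{lemma}

\begin{proof}
In a John domain, Lipschitz functions satisfy
\[
|v(y)-\bar v|\le C\int_{\Omega_i}|\nabla v(z)|\,|y-z|^{1-d}\,dz,\qquad y\in\Omega_i,
\]
with $C$ depending only on $d$ and the John constant; see \cite{hajlasz}. If $x$ is a node of an element $T\subset\overline\Omega_i$, then $|v(x)-\bar v|\lesssim|T|^{-1}\int_T|v-\bar v|$. Averaging the previous inequality over $y\in T$ gives
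\[
|v(x)-\bar v|\lesssim\int_{\Omega_i}k_x\,|\nabla v|\,dz,\qquad k_x(z)=(h+|x-z|)^{1-d}.
\]

We claim that $\int_{\Omega_i}k_xk_y\lesssim G(|x-y|)$. Put $s=h+|x-y|$. By symmetry it suffices to integrate over the set where $|z-x|\le|z-y|$. There $k_y\lesssim s^{1-d}$, so the part with $|z-x|\le s$ contributes at most $Cs^{2-d}$. On the remaining part, $k_xk_y\le|z-x|^{2-2d}$ and $|z-x|\le H$, which contributes at most $CG(|x-y|)$. This proves the claim.

For a set $S$ of nodes, the squared norm of the map $f\mapsto(\int k_xf)_{x\in S}$ from $L^2(\Omega_i)$ to $\ell^2(S)$ equals the norm of the Gram matrix of the $k_x$. That norm is at most the largest row sum. Hence
\begin{equation}\label{eq:gram}
\sum_{x\in S}|v(x)-\bar v|^2\lesssim\Big(\max_{x\in S}\sum_{y\in S}G(|x-y|)\Big)\semi vi^2 .
\end{equation}

Suppose that $S\subset S_i^t$ has diameter at most $R$, with $h\le R\le H$. We have $G(2^{-j}R)\le(1+j)G(R)$ for $d=2$, and $G(2^{-j}R)\le2^jG(R)$ for $d=3$. Summing over dyadic shells with \eqref{eq:count}, we bound the row sums by
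\[
C\frac th\sum_{j\ge0}\Big(\frac{2^{-j}R}h\Big)^{d-1}G(2^{-j}R)\lesssim\frac th\Big(\frac Rh\Big)^{d-1}G(R).
\]
Taking $S=S_i^t$ and $R=H$ gives \eqref{eq:strip}, because $G(H)\simeq H^{2-d}$. Taking $S=F^\circ$, $t=h$ and $R=H_F$, and using (A3), gives \eqref{eq:face}.

Finally, take $S=W_i$. If $d=2$, then $\#W_i\lesssim1$ by (A2), and $G\lesssim\Lambda$. If $d=3$, then $\#(W_i\cap B_r)\lesssim r/h$, so each of the $O(\Lambda)$ dyadic shells contributes at most $C/h$ to a row sum. In both cases \eqref{eq:gram} gives \eqref{eq:wire}.
\end{proof}

The next lemma is a version of the edge and face lemmas of \cite{dkw,tw}.

\begin{lemma}\label{lem:theta}
Let $F$ be a face of $\Omega_i$ with $F^\circ\neq\emptyset$. There is $\theta_{i,F}\in V_i$, with values in $[0,1]$, that equals $1$ on $F^\circ$ and $0$ on $\Gamma_i\setminus F^\circ$. It vanishes at all nodes outside a ball of radius $2H_F$, and
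\[
\semi{\theta_{i,F}}i^2\lesssim H_F^{d-2}\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\eta(x)=A^{-1}\min\{\dist(x,W_i),H_F\}$. At the nodes put $\theta=(\eta-\dist_i(\cdot,F))_+/\eta$ where $\eta>0$, and $\theta=0$ where $\eta=0$. The interface values follow from (A3). The nodes with $\theta\ne0$ lie within distance $H_F$ of $F$, hence in a ball $B$ of radius $2H_F$.

Both $\eta$ and $\dist_i(\cdot,F)$ are $1$-Lipschitz on each element. Let $x,y$ be nodes of one element. If $\eta(x)>4h$, then $|\theta(x)-\theta(y)|\le3h/\eta(x)$. Otherwise we use $|\theta(x)-\theta(y)|\le1$. By \eqref{eq:equiv},
\[
\semi\theta i^2\lesssim h^d\sum_{x\in B\cap\overline\Omega_i}(h+\eta(x))^{-2}.
\]
For $h\le t\le H_F$, (A2) shows that at most $Ct^2H_F^{d-2}h^{-d}$ nodes of $B$ lie within distance $t$ of $W_i$. Each of the $O(\Lambda)$ dyadic ranges of this distance therefore contributes at most $CH_F^{d-2}$. So do the nodes at distance at least $H_F$ from $W_i$.
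\end{proof}

We measure the size of a function near the interface by
\[
\nu_i(w)=\max_{t\in\{h,\delta\}}\ \frac{\rho_ih^d}{tH}\sum_{x\in S_i^t}w_i(x)^2,
\]
and we write $\Theta=1+\min\{\beta,H/\delta\}$.

\begin{lemma}\label{lem:local}
For all $w\in V$ and all $k$,
\[
b(M_kw)\lesssim b_k(w)+\Theta\sum_{i\in I_k}\nu_i(w).
\]
\end{lemma}

\begin{proof}
Suppose first that $\beta>H/\delta$. At the nodes of a face, $\jump{M_kw}=\chi_k\jump w$ with $0\le\chi_k\le1$. By \eqref{eq:equiv}, the face terms of $b(M_kw)$ are bounded by $Cb_k(w)$.

Let $T\subset\overline\Omega_i$ be an element, with $i\in I_k$. Each $\tilde\chi_j$ oscillates by at most $1/n$ on $T$, at most $A$ of them are nonzero there, and their sum is at least $1$. Hence $\osc_T\chi_k\lesssim h/\delta$, and
\[
\osc_T(M_kw)_i\le\osc_Tw_i+(\osc_T\chi_k)\max_T|w_i| .
\]
If $\chi_k$ is not constant on $T$, then some node of $T$ has $g_j<n$ with $j\ne i$. A path of adjacent nodes from $\overline\Omega_i$ to $\overline\Omega_j$ must meet $\Gamma_i$, so all nodes of $T$ belong to $S_i^\delta$. Summing over $T$, we obtain
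\[
\rho_i\semi{(M_kw)_i}i^2\lesssim\rho_i\semi{w_i}i^2+\frac{\rho_ih^d}{\delta^2}\sum_{x\in S_i^\delta}w_i(x)^2\le\rho_i\semi{w_i}i^2+\frac H\delta\,\nu_i(w).
\]

Suppose now that $\beta\le H/\delta$. Then $b(M_kw)=\rho_k\semi{w_k}k^2+\sum_{F=F_{kj}}\kappa_F\|w_k\|_{L^2(F)}^2$. For such a face, let $i\in\{k,j\}$ be the index with the larger coefficient $\rho_i$, so that $\kappa_F\le\beta\rho_i/H$. By \eqref{eq:equiv},
\[
\kappa_F\|w_k\|_{L^2(F)}^2\le2\kappa_F\|\jump w\|_{L^2(F)}^2+2\kappa_F\|w_i\|_{L^2(F)}^2\lesssim\kappa_F\|\jump w\|_{L^2(F)}^2+\beta\,\nu_i(w).
\]
Summing over the at most $A$ faces of $\Omega_k$ completes the proof.
\end{proof}

\section{Condition number bounds}\label{sec:upper}
To account for short edges in the plane, we set
\[
\ell=\Big(1+\log\frac H{H_{\min}}\Big)\Lambda\quad(d=2),\qquad \ell=\Lambda\quad(d=3).
\]
Thus $\ell\simeq\Lambda$ if $H_{\min}\simeq H$, and in all cases $\Lambda\le\ell\le\Lambda^2\lesssim H/h$.

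\begin{theorem}\label{thm:upper}
Let $d\in\{2,3\}$ and assume (A1)--(A4). For all $\rho_i>0$, all $\kappa_F\in(0,\infty]$ and all overlaps $\delta=nh\le H$,
\begin{align}
\cond P_{ad}(V^C)&\le C\big(1+\min\{\beta,H/\delta\}+\min\{\beta',\ell\}\big),\label{eq:C}\\
\cond P_{ad}(V^S)&\le C\big(\min\{\beta,H/\delta\}+\ell+\gamma\Lambda\big),\label{eq:S}\\
\cond P_{ad}(V^E)&\le C\big(1+\min\{\beta,H/\delta\}\big).\label{eq:E}
\end{align}
Moreover, $\dim V^E\le A(N+1)$. The constant $C$ depends only on $A$ and on the shape regularity and quasi-uniformity of the mesh.
\end{theorem}

\begin{remark}\label{rem:tau}
For minimal overlap, \eqref{eq:C} gives $\cond P_{ad}(V^C)\le CH/h$ for all coefficients, even if there are short edges. By \eqref{eq:S}, the same bound holds for the unmodified method of \cite{hps} whenever $\tau\le C_mH_{\min}/\sigma_M$. The factor $1/\tau$ in \eqref{eq:old} is therefore unnecessary, as suggested in \cite[Remark 3]{hps}.
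\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The spaces $V_k'$ and $V_j'$ are $b$-orthogonal if $\Omega_k'\cap\Omega_j'=\emptyset$. By (A4),
\begin{equation}\label{eq:color}
b\Big(\sum_ku^k\Big)\le A\sum_kb(u^k)\qquad\forall u^k\in V_k',
\end{equation}
and therefore $\lambda_{\max}(P_{ad}(X))\le A+1$ for every $X$. By the abstract Schwarz theory \cite[Chapter 2]{tw}, $\lambda_{\min}(P_{ad}(X))\ge1/K$ if every $u\in V$ can be written as
\begin{equation}\label{eq:stable}
u=u^c+\sum_ku^k,\quad u^c\in X,\quad u^k\in V_k',\qquad b(u^c)+\sum_kb(u^k)\le K\,b(u).
\end{equation}
We construct such decompositions. Note that, by (A4), $\#I_k\le A$ and each index belongs to at most $A$ of the sets $I_k$. This also gives the bound on $\dim V^E$.

\medskip
{\it Local solvers.} Let $u\in V$, let $v\in V$ be class-wise constant, and let $u^c\in V^C$ be the discrete harmonic function with the interface values of $v$. Let $z^k$ be the restriction of $v-u^c$ to $\Omega_k$. It vanishes on $\Gamma_k$, so $z^k\in V_k'$, and harmonicity gives $b(v)=b(u^c)+\sum_kb(z^k)$. Put $u^k=z^k+M_k(u-v)$. Then $u=u^c+\sum_ku^k$, and Lemma \ref{lem:local} yields
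\begin{equation}\label{eq:reduce}
b(u^c)+\sum_kb(u^k)\lesssim b(u)+b(v)+\Theta\sum_i\nu_i(u-v).
\end{equation}
The energy $b(v)$ is not multiplied by $\Theta$ in this estimate.

\medskip
{\it Coarse solver $V^C$.} Let $\bar u_i$ be the mean of $u_i$ over $\Omega_i$. For a face $F$ of $\Omega_i$ with $F^\circ\ne\emptyset$, let $a_{i,F}$ be the nodal average of $u_i-\bar u_i$ over $F^\circ$. For $x\in W_i$, let $a_{i,x}$ be the nodal average of $u_i-\bar u_i$ over the class of $x$, and let $\varphi_{i,x}\in V_i$ be the nodal basis function. Define
\begin{equation}\label{eq:v}
v_i=\bar u_i+\sum_Fa_{i,F}\,\theta_{i,F}+\sum_{x\in W_i}a_{i,x}\,\varphi_{i,x}.
\end{equation}
On each class in $\overline\Omega_i$, the function $v_i$ equals the nodal average of $u_i$ over that class.

Every class that meets a face $F$ is contained in $F$. Hence the nodal values of $\jump v$ on $F$ are the class averages of those of $\jump u$. Averaging does not increase the $\ell^2$ norm, so \eqref{eq:equiv} gives
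\begin{equation}\label{eq:jump}
\|\jump v\|_{L^2(F)}\lesssim\|\jump u\|_{L^2(F)}.
\end{equation}
In particular, $v\in V$.

By Jensen's inequality, \eqref{eq:face} and \eqref{eq:wire},
\begin{equation}\label{eq:coef}
a_{i,F}^2\lesssim G(H_F)\semi{u_i}i^2,\qquad h^{d-2}\sum_{x\in W_i}a_{i,x}^2\lesssim\Lambda\semi{u_i}i^2 .
\end{equation}
Lemma \ref{lem:theta} and \eqref{eq:equiv} then give
\[
\semi{v_i}i^2\lesssim\Big(\sum_FG(H_F)H_F^{d-2}\Lambda+\Lambda\Big)\semi{u_i}i^2\lesssim\ell\,\semi{u_i}i^2 .
\]

We next estimate the error near the interface. Let $t\in\{h,\delta\}$. By \eqref{eq:count} and Lemma \ref{lem:theta}, $h^d\sum_{x\in S_i^t}\theta_{i,F}(x)^2\lesssim tH_F^{d-1}$. Together with \eqref{eq:strip} and \eqref{eq:coef}, this gives
\[
h^d\sum_{x\in S_i^t}|u_i(x)-v_i(x)|^2\lesssim\Big(tH+t\sum_FH_F^{d-1}G(H_F)+h^2\Lambda\Big)\semi{u_i}i^2 .
\]
The bracket is at most $CtH$, because $H_F^{d-1}G(H_F)\le4H$ and $\Lambda\le H/h$. With \eqref{eq:jump}, we have shown that
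\begin{equation}\label{eq:vbounds}
b(v)\lesssim\ell\,b(u),\qquad\sum_i\nu_i(u-v)\lesssim b(u).
\end{equation}
By \eqref{eq:reduce}, property \eqref{eq:stable} holds with $K\lesssim\Theta+\ell$.

If $\beta'<\infty$, we may instead take $v_i=\bar u_i$. Then $\sum_i\nu_i(u-v)\lesssim b(u)$ by \eqref{eq:strip}. The same estimate with $t=h$ gives $\|u_i-\bar u_i\|_{L^2(F)}^2\lesssim H\semi{u_i}i^2$. For $F=F_{ij}$ it follows that
\[
\kappa_F\|\bar u_i-\bar u_j\|_{L^2(F)}^2\lesssim\kappa_F\|\jump u\|_{L^2(F)}^2+\beta'\big(\rho_i\semi{u_i}i^2+\rho_j\semi{u_j}j^2\big).
\]
Hence $b(v)\lesssim(1+\beta')b(u)$, and \eqref{eq:reduce} gives $K\lesssim\Theta+\beta'$. The better of the two choices proves \eqref{eq:C}.

\medskip
{\it Coarse solver $V^S$.} Let $v$ be given by \eqref{eq:v}. For each face $F=F_{ij}$ with $F^\circ\ne\emptyset$ and $\kappa_F<\infty$, label the two sides so that $\rho_j\le\rho_i$. Let $J_F$ be the nodal average of $u_i-u_j$ over $F^\circ$. Let $e^F$ have $j$-th component $J_F\theta_{j,F}$ and all other components zero. This function vanishes on every other face, and it belongs to $V_j'$.

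By (A3) and \eqref{eq:equiv}, $J_F^2\lesssim H_F^{1-d}\|\jump u\|_{L^2(F)}^2$. Lemma \ref{lem:theta} and $|F|\lesssim H_F^{d-1}$ give
\[
b(e^F)\lesssim J_F^2\big(\rho_jH_F^{d-2}\Lambda+\kappa_FH_F^{d-1}\big)\lesssim(1+\gamma\Lambda)\,\kappa_F\|\jump u\|_{L^2(F)}^2 .
\]
Put $e=\sum_Fe^F$. Since each subdomain has at most $A$ faces,
\[
b(e)\lesssim\sum_Fb(e^F)\lesssim(1+\gamma\Lambda)\,b(u).
\]
The function $v+e$ is class-wise constant and has no jump on any $F^\circ$, so its discrete harmonic extension lies in $V^S$. Apply \eqref{eq:reduce} to the pair $u+e$, $v+e$, whose difference is still $u-v$. Then subtract each $e^F$ from the local component in $V_j'$. This is a decomposition of $u$, and \eqref{eq:vbounds} gives $K\lesssim\Theta+\ell+\gamma\Lambda$. Since $\ell\ge1$, this proves \eqref{eq:S}.

\medskip
{\it Coarse solver $V^E$.} Write the restriction of $u$ to the subdomains in $I_k$ as $\psi^k+\zeta^k$, with $\psi^k\in\Psi_k$ and $\zeta^k\in Z_k$. By orthogonality, $b_k(\zeta^k)\le b_k(u)$. Since $\zeta^k$ has zero subdomain means, \eqref{eq:strip} gives $\sum_{i\in I_k}\nu_i(\zeta^k)\lesssim b_k(\zeta^k)$. Put $u^k=M_k\zeta^k$. By Lemma \ref{lem:local},
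\[
\sum_kb(u^k)\lesssim\Theta\sum_kb_k(u)\lesssim\Theta\,b(u).
\]
Finally, $u^c=u-\sum_ku^k=\sum_kM_k\psi^k$ belongs to $V^E$, and $b(u^c)\lesssim\Theta\,b(u)$ by \eqref{eq:color}. This proves \eqref{eq:E}.
\end{proof}

\section{Sharpness and application to the cardiac EMI model}\label{sec:emi}

\subsection{Lower bounds for a Cartesian tissue}
Divide $\Omega=(0,1)^d$ into $m^d$ cubes of side $H=1/m$, with $m\ge2$. Use a uniform $Q_1$ mesh of side $h$, where $H/h\ge4$ is an integer, and an overlap $\delta=nh\le H/2$. Using sides in place of diameters changes only the constants. The faces are the common facets of the cubes, and $W$ consists of the nodes on their relative boundaries, split into vertices and edges.

Take $\rho_i=\rho$ and $\kappa_F=\kappa\in(0,\infty]$. Then $\beta'=\beta=\kappa H/\rho$, $\gamma\simeq1/\beta$ and $\ell\simeq\Lambda$. Assumptions (A1)--(A4) hold with $A$ depending only on $d$.

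\begin{theorem}\label{thm:lower}
In this setting there is $c>0$, depending only on $d$, such that
\begin{align}
\cond P_{ad}(X)&\ge c\,q^{-1/(d-1)}\min\{\beta,H/\delta\}\label{eq:lowX}
\end{align}
for every $q\ge1$ and every coarse space $X\subset V$ with $\dim X\le qm^d$, and
\begin{align}
\cond P_{ad}(V^C)&\ge c\min\{\beta,\ \Lambda,\ m^2\},\label{eq:lowC}\\
\cond P_{ad}(V^S)&\ge c\min\{(1+1/\beta)\Lambda,\ m^2\}.\label{eq:lowS}
\end{align}
\end{theorem}

\begin{proof}
Since $P_{ad}\ge P_k$, we have $\lambda_{\max}\ge1$, so it suffices to bound $\lambda_{\min}$ from above. Let $f\ne0$ be a linear functional on $V$ that vanishes on constants. For a subspace $Y$, put $\|f\|_Y^2=\sup f(v)^2/b(v)$, the supremum being over nonconstant $v\in Y$. If $b(u,\cdot)=f$, then $b(u)=\|f\|_V^2$ and $b(P_Yu,u)=\|f\|_Y^2$. Hence
\begin{equation}\label{eq:dual}
\lambda_{\min}(P_{ad}(X))\le\frac{\|f\|_X^2+\sum_k\|f\|_{V_k'}^2}{\|f\|_V^2}.
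\end{equation}

\medskip
{\it Arbitrary coarse spaces.} Let $p=\lceil(q+1)^{1/(d-1)}\rceil$. If $H/\delta<8p$, then \eqref{eq:lowX} follows from $\cond P_{ad}(X)\ge1$. Otherwise $h\le\delta\le H/(8p)$. Set $r=h\lfloor H/(8ph)\rfloor$, so that $H/(16p)\le r\le H/(8p)$.

On each face choose $p^{d-1}$ nodes $y$ such that the cubes $y+(-r,r)^d$ are disjoint and meet the face at distance at least $H/4$ from its relative boundary. This is possible because $2pr\le H/2-2h$. The continuous functions
\[
\phi_y(x)=\prod_{l=1}^d\big(1-|x_l-y_l|/r\big)_+
\]
belong to $V$. Their supports do not overlap, and each meets only one face.

Let $\Sigma$ be the union of the faces, and let $\{v\}$ be the average of the two traces of $v$ on $\Sigma$. There are $dm^{d-1}(m-1)\ge m^d$ faces, hence more than $qm^d+1$ functions $\phi_y$. We can therefore choose a nonzero linear combination $\phi$ of them such that
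\[
f(v)=\int_\Sigma\phi\,\{v\}\,ds
\]
vanishes on $X$ and on the constants. By scaling, $b(\phi)\lesssim\rho r^{-1}\|\phi\|_{L^2(\Sigma)}^2$. Testing $f$ with $\phi$ gives
\[
\|f\|_V^2\gtrsim r\rho^{-1}\|\phi\|_{L^2(\Sigma)}^2 .
\]

Let $v\in V_k'$. Since $\delta\le H/8$, only the faces of $\Omega_k$ contribute to $f(v)$. On such a face $F=F_{kj}$, the function $v_j$ vanishes at depth $\delta$ inside $\Omega_j$, so $\|v_j\|_{L^2(F)}^2\le\delta\semi{v_j}j^2$. Since $\{v\}=v_j+\frac12\jump v$, we obtain $\|\{v\}\|_{L^2(F)}^2\lesssim(\delta/\rho+1/\kappa)\,b(v)$. Consequently,
\[
\sum_k\|f\|_{V_k'}^2\lesssim(\delta/\rho+1/\kappa)\,\|\phi\|_{L^2(\Sigma)}^2 .
\]
Now \eqref{eq:dual} gives $\lambda_{\min}\lesssim(\delta+\rho/\kappa)/r\lesssim p\,(\delta/H+1/\beta)$, which proves \eqref{eq:lowX}.

\medskip
{\it GDSW coarse spaces.} Take $f(v)=\int_\Omega(x_1-\frac12)v\,dx$. The test function $x_1-\frac12$ has energy $\rho$, and $f$ takes the value $1/12$ on it. If $\kappa<\infty$, we also test with the piecewise constant function given by its subdomain means. This function has energy at most $\kappa H$, and $f$ takes the value $(1-H^2)/12\ge1/16$ on it. Hence
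\begin{equation}\label{eq:fV}
\|f\|_V^2\gtrsim\rho^{-1}(1+1/\beta).
\end{equation}

A function $v\in V_k'$ vanishes on a plane $x_1=\text{const}$ that crosses $\Omega$ at distance $\delta$ from $\Omega_k$. Integrating in the $x_1$ direction from this plane, across at most two interfaces, gives $\|v\|_{L^2(\Omega)}^2\lesssim(H^2/\rho+H/\kappa)\,b(v)$. Since the $\Omega_k'$ have bounded overlap,
\begin{equation}\label{eq:floc}
\sum_k\|f\|_{V_k'}^2\lesssim H^2\rho^{-1}(1+1/\beta).
\end{equation}

Now let $v\in V^C$, and let $c_{i,F}$ be the value of $v_i$ on $F^\circ$. Then $v_i=c_{i,F}$ at all points of $F$ at distance at least $h$ from its relative boundary. Let $F$ and $F'$ be perpendicular faces of $\Omega_i$. We join them by quarter circles of radius $s\in[h,H-h]$ around their common edge, or their common vertex if $d=2$. The Cauchy--Schwarz inequality on these arcs gives
\[
\semi{v_i}i^2\ge(H-2h)^{d-2}\int_h^{H-h}\frac{2\,ds}{\pi s}\,|c_{i,F}-c_{i,F'}|^2\gtrsim H^{d-2}\Lambda\,|c_{i,F}-c_{i,F'}|^2 .
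\]
Two parallel faces of $\Omega_i$ are both perpendicular to a third one. So, if $c_i$ is any one of the values $c_{i,F}$, then for every face $F$ of $\Omega_i$,
\[
H^{d-2}|c_{i,F}-c_i|^2\lesssim\Lambda^{-1}\semi{v_i}i^2 .
\]
Friedrichs' inequality also gives $\|v_i-c_i\|_{L^2(\Omega_i)}^2\lesssim H^2\semi{v_i}i^2$. Across a face $F=F_{ij}$ we have
\[
H^{d-2}|c_{i,F}-c_{j,F}|^2\lesssim\varepsilon H^{-1}\|\jump v\|_{L^2(F)}^2,
\]
with $\varepsilon=1$ in general and $\varepsilon=0$ if $v\in V^S$.

The discrete Poincar\'e inequality on the grid of cubes states that
\[
\min_{a\in\R}H^d\sum_i|c_i-a|^2\lesssim H^{d-2}\sum_{F_{ij}}|c_i-c_j|^2 .
\]
Combining the last four estimates, we find
\[
\min_{a\in\R}\|v-a\|_{L^2(\Omega)}^2\lesssim\rho^{-1}\big(H^2+1/\Lambda+\varepsilon/\beta\big)\,b(v).
\]
Since $f$ vanishes on constants, $\|f\|_X^2\lesssim\rho^{-1}(H^2+1/\Lambda+\varepsilon/\beta)$, with $\varepsilon=1$ for $X=V^C$ and $\varepsilon=0$ for $X=V^S$. Inserting this estimate, \eqref{eq:fV} and \eqref{eq:floc} into \eqref{eq:dual} gives
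\[
\lambda_{\min}\lesssim m^{-2}+\frac{1/\Lambda+\varepsilon/\beta}{1+1/\beta}.
\]
This proves \eqref{eq:lowC} and \eqref{eq:lowS}.
\end{proof}

All three coarse spaces have dimension at most $Cm^d$, so \eqref{eq:lowX} applies to each of them. Theorems \ref{thm:upper} and \ref{thm:lower} together give the exact orders.

\begin{corollary}\label{cor:sharp}
For the Cartesian tissue, with constants depending only on $d$,
\begin{align*}
\cond P_{ad}(V^C)&\simeq1+\min\{\beta,\ H/\delta+\Lambda\}&&\text{if }m^2\ge\Lambda,\\
\cond P_{ad}(V^S)&\simeq\min\{\beta,H/\delta\}+(1+1/\beta)\Lambda&&\text{if }m^2\ge(1+1/\beta)\Lambda,\\
\cond P_{ad}(V^E)&\simeq1+\min\{\beta,H/\delta\}.
\end{align*}
With these local spaces, no coarse space of bounded dimension per subdomain has a condition number of smaller order than $V^E$.
\end{corollary}

\subsection{Consequences for the EMI model}
{\bf Scalability.} In the Cartesian tissue take $d=2$ and $\delta=h$. Keep $\tau$, $\sigma$, $C_m$ and $H/h$ fixed, and let $m\to\infty$. Then $1/\beta=\tau\sigma m/C_m$, and Corollary \ref{cor:sharp} shows that $\cond P_{ad}(V^S)$ grows linearly in $m$. The right-hand side of \eqref{eq:old} stays constant. Hence \eqref{eq:old} cannot hold with a constant independent of $H$ if the two sides of an edge share one coarse function, which is how we read \cite[Section 3.1]{hps}.

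The proof in \cite{hps} bounds the difference between the edge coefficient and the mean over $\Omega_i$ by $\semi{u_i}i$, for both adjacent subdomains. This is impossible when $u$ takes two different constant values on them. The space $V^C$ avoids the difficulty, and its condition number stays bounded in the same limit. The experiments of \cite{hps} use a vertex-based coarse space and are not affected by this observation.

\medskip
{\bf Mesh refinement and time step.} Suppose that every face is a membrane and that (A1)--(A4) hold. By \eqref{eq:C}, the minimal overlap method with coarse space $V^C$ satisfies
\[
\cond P_{ad}(V^C)\le C\min\Big\{\frac Hh,\ 1+\frac{C_mH}{\tau\sigma_m}\Big\}.
\]
The condition number is thus bounded as $\tau\to0$ on a fixed mesh, and also as $h\to0$ for a fixed time step.

\medskip
{\bf The extracellular space.} The extracellular compartment $\Omega_e$ usually borders on many cells and does not satisfy (A1). Suppose that it can be cut into pieces such that the resulting partition satisfies (A1)--(A4). Setting $\kappa_F=\infty$ on the cuts, Theorem \ref{thm:upper} applies directly, with $H$ the size of the cells and pieces. In particular, $\cond P_{ad}(V^C)\le C(H/\delta+\ell)$ for all time steps and conductivities.

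The same bound holds if the solver keeps $\Omega_e$ as a single subdomain, as in \cite{hps}. In that case the local spaces of the pieces are replaced by their sum. The coarse functions keep their classes on the membranes, but are extended with minimal energy into all of $\Omega_e$.

To see this, take the decomposition \eqref{eq:stable} for the subdivided partition and write $u^c=\hat u^c+z$, where $\hat u^c$ is the new extension. Then $b(u^c)=b(\hat u^c)+b(z)$, and $z$ lies in the merged local space. Assign to that space $z$ and the local components of all the pieces. By \eqref{eq:color}, the constant $K$ grows by at most a factor $2A$, while the bound on $\lambda_{\max}$ grows by at most $1$.

\section{Conclusions}\label{sec:concl}
For matching quasi-uniform meshes and subdomains satisfying (A1)--(A4), we have bounded the condition number of GDSW preconditioners for composite Discontinuous Galerkin discretizations in two and three dimensions. With separate coarse functions on the two sides of each face, the bound is uniform in the time step, the capacitance and the conductivities. The overlap term and the logarithm are added rather than multiplied, and both are capped by the strength of the membrane coupling. Energy minimization removes the logarithm. On Cartesian partitions with enough subdomains and constant coefficients, all these estimates are sharp.

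The results are theoretical, and no numerical tests are reported. Non-matching meshes, fractal interfaces, inexact solvers and the vertex-based coarse space used in the experiments of \cite{hps} are not covered.

\begin{thebibliography}{99}

\bibitem{bevilacqua} T. Bevilacqua, A. Klawonn, M. Lanser and A. Wasiak, Two-level additive Schwarz preconditioners with GDSW coarse spaces for high-order discretizations in 2D, arXiv:2610.18502.

\bibitem{bdv} P. E. Bj{\o}rstad, M. Dryja and E. Vainikko, Additive Schwarz methods without subdomain overlap and with new coarse spaces, in \emph{Domain Decomposition Methods in Sciences and Engineering}, Wiley, 1997.

\bibitem{brenner} S. C. Brenner, Lower bounds for two-level additive Schwarz preconditioners with small overlap, \emph{SIAM J. Sci. Comput.} 21 (2000).

\bibitem{budisa} A. Budi\v sa, X. Hu, M. Kuchta, K.-A. Mardal and L. T. Zikatanov, Algebraic multigrid methods for metric-perturbed coupled problems, arXiv:2305.06073.

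\bibitem{chu} H. Chu, M. Kuchta, L. F. Pavarino and S. Zampini, Mixed finite element discretizations and BDDC preconditioners for the extracellular--membrane--intracellular model, arXiv:2612.48445.

\bibitem{dkw} C. R. Dohrmann, A. Klawonn and O. B. Widlund, Domain decomposition for less regular subdomains: overlapping Schwarz in two dimensions, \emph{SIAM J. Numer. Anal.} 46 (2008), 2153--2168.

\bibitem{dw12} C. R. Dohrmann and O. B. Widlund, An alternative coarse space for irregular subdomains and an overlapping Schwarz algorithm for scalar elliptic problems in the plane, \emph{SIAM J. Numer. Anal.} 50 (2012), 2522--2537.

\bibitem{dw94} M. Dryja and O. B. Widlund, Domain decomposition algorithms with small overlap, \emph{SIAM J. Sci. Comput.} 15 (1994), 604--620.

\bibitem{fk} X. Feng and O. A. Karakashian, Two-level additive Schwarz methods for a discontinuous Galerkin approximation of second order elliptic problems, \emph{SIAM J. Numer. Anal.} 39 (2001), 1343--1365.

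\bibitem{bddc3d} F. G\"obel, N. M. M. Huynh, F. Chegini, L. F. Pavarino, M. Weiser, S. Scacchi and H. Anzt, A BDDC preconditioner for the cardiac EMI model in three dimensions, arXiv:2502.07722.

\bibitem{hajlasz} P. Haj{\l}asz, Sobolev inequalities, truncation method, and John domains, in \emph{Papers on Analysis}, Report Univ. Jyv\"askyl\"a 83 (2001), 109--126.

\bibitem{bddc2d} N. M. M. Huynh, F. Chegini, L. F. Pavarino, M. Weiser and S. Scacchi, Convergence analysis of BDDC preconditioners for composite DG discretizations of the cardiac cell-by-cell model, \emph{SIAM J. Sci. Comput.} 45 (2023).

\bibitem{hps} N. M. M. Huynh, L. F. Pavarino and S. Scacchi, GDSW preconditioners for composite Discontinuous Galerkin discretizations of multicompartment reaction-diffusion problems, arXiv:2405.17601; \emph{Comput. Methods Appl. Mech. Engrg.} 433 (2025). All references here are to the arXiv version of May 2024.

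\bibitem{svz} R. Scheichl, P. S. Vassilevski and L. T. Zikatanov, Weak approximation properties of elliptic projections with functional constraints, \emph{Multiscale Model. Simul.} 9 (2011), 1677--1699.

\bibitem{tw} A. Toselli and O. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.

\bibitem{tveito} A. Tveito, K. H. J{\ae}ger, M. Kuchta, K.-A. Mardal and M. E. Rognes, A cell-based framework for numerical modeling of electrical conduction in cardiac tissue, \emph{Front. Phys.} 5 (2017), 48.

\end{thebibliography}

\end{document}
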